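# A Short Construction of Arnoldi-OR Problems with Prescribed Residual Norms and Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $n$ by $n$ matrix $A$, a vector $b$, and polynomials $N$ and $D$, the Arnoldi-OR algorithm approximates $D(A)^{-1}N(A)b$ by minimizing $\|N(A)b-D(A)x\|_2$ over successive Krylov spaces. Chen, Greenbaum, and Wellen proved that, when $N=1$ and $1\le\deg D\le n$, the residual norms at steps $0,\ldots,n-\deg D$ can form any positive nonincreasing sequence, while $A$ has any prescribed eigenvalues that are not zeros of $D$. We prove this by one similarity transformation of a companion matrix. The proof needs no orthogonalization, no factorization of $D$, no division into cases, and no inverse eigenvalue theorem. It applies unchanged to every numerator of degree less than $n$ that is not divisible by $D$. We also shorten the derivation of the Arnoldi-OR least squares problem and determine the possible convergence curves through termination.

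**2020 Mathematics Subject Classification:** 65F10; 65F60; 15A29

**Keywords:** rational matrix functions, Arnoldi algorithm, prescribed convergence, companion matrix

## 1 Introduction

Let $A$ be an $n$ by $n$ complex matrix, let $b$ be a nonzero vector, and let $R=N/D$ be a rational function with $D(A)$ nonsingular. A Krylov method replaces $R(A)b$ by a vector from
$$
\mathcal K_k(A,b):=\operatorname{span}(b,Ab,\ldots,A^{k-1}b),\qquad \mathcal K_0(A,b):=\{0\}.
$$
The Arnoldi-OR approximation $x_k$ is the vector in this space closest to $R(A)b$ in the $D(A)^*D(A)$-norm. Equivalently, its residual $r_k:=N(A)b-D(A)x_k$ satisfies
$$
\|r_k\|_2=\min_{x\in\mathcal K_k(A,b)}\|N(A)b-D(A)x\|_2. \tag{1}
$$
For $N=1$ and $D(z)=z$ the method is GMRES. We assume exact arithmetic throughout.

In [2], Chen, Greenbaum, and Wellen introduced this method and reduced (1) to a small least squares problem. They then proved, in [2, Section 5], the theorem that is our main subject. If $N=1$ and $1\le\deg D\le n$, then any positive nonincreasing values of $\|r_0\|_2,\ldots,\|r_{n-\deg D}\|_2$ are compatible with any eigenvalues that avoid the zeros of $D$. For GMRES this is the theorem of Greenbaum, Pták, and Strakoš [4].

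The proof in [2], which is the only earlier one we know for $\deg D>1$, is modeled on [4]. It starts from orthonormal vectors that are to span the spaces $D(A)\mathcal K_k(A,b)$. It splits $D$ into linear factors and uses them to join $b$ to these vectors by a chain of auxiliary vectors, treating $\deg D=1$ separately. This determines all but the last column of a Hessenberg matrix. An inverse eigenvalue result, cited from [6], supplies that column.

For GMRES it is known that one can instead fix the eigenvalues first. In [1], Arioli, Pták, and Strakoš describe the problems with a given full-length curve through similarity transformations of a companion matrix. Their transformation has a triangular factor that must satisfy an equation involving the eigenvalues. In [5, Theorem 10], Matalon and Spillane keep $A$ and $b$ fixed and obtain the curve by changing the inner product. They use an orthonormal residual basis and a triangular matrix whose entries are defined in four cases, according to where stagnation occurs.

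We take the companion similarity from [1]. From [4] and [2] we take the encoding of the curve as a vector of decrements, and the use of the initial residual as a basis vector. The simplification comes from combining these with the observation that the polynomials $N,D,zD,z^2D,\ldots$ are linearly independent unless $R$ is a polynomial. Their images under a linear map can therefore be assigned freely, and no equation remains to be solved.

Section 2 derives the least squares form of (1). Section 3 contains the proof of the theorem and uses nothing but the definition (1). Section 4 gives examples, one of which shows that the number of prescribed steps cannot be increased in general. In Section 5 the same argument is carried through to termination.

## 2 The Arnoldi-OR Least Squares Problem

Let $k\ge1$ and $s:=k+\max\{\deg N,\deg D\}$, and suppose that $\mathcal K_s(A,b)$ has dimension $s$. Write $Q_j$ for the matrix of the first $j$ Arnoldi vectors, $H_s:=Q_s^*AQ_s$ for the associated upper Hessenberg matrix, and $e_j$ for the $j$th unit vector. The algorithm of [2, Section 2] rests on the identity
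$$
\|N(A)b-D(A)Q_ky\|_2=\left\|\,\|b\|_2\,N(H_s)e_1-D(H_s)\begin{bmatrix}y\\0\end{bmatrix}\right\|_2,\qquad y\in\mathbb C^k. \tag{2}
$$
Thus $x_k=Q_ky$, where $y$ solves an $s$ by $k$ least squares problem.

In [2] this is obtained by tracking blocks in products of rectangular Hessenberg matrices. It also follows directly from the standard polynomial exactness argument; compare [7]. If $u\in\operatorname{span}(e_1,\ldots,e_j)$ with $j<s$, the Arnoldi recurrence gives $AQ_su=Q_sH_su$, and $H_su\in\operatorname{span}(e_1,\ldots,e_{j+1})$. Repeating this step and taking linear combinations gives
$$
p(A)Q_su=Q_s\,p(H_s)u\qquad\text{if } u\in\operatorname{span}(e_1,\ldots,e_j)\text{ and } j+\deg p\le s. \tag{3}
$$
Apply (3) with $p=N$, $u=\|b\|_2e_1$, and again with $p=D$, $u=\begin{bmatrix}y\\0\end{bmatrix}$, and subtract. Since $Q_s$ has orthonormal columns, (2) follows.

If the Arnoldi process ends with $t<s$ vectors, then $AQ_t=Q_tH_t$. In that case (3) needs no restriction on the degree, and (2) holds for $k\le t$ with $H_t$ in place of $H_s$.

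## 3 Obtaining a given curve and given eigenvalues from one similarity transformation

We will prove the following statement. The theorem of [2, Section 5] is the case $N=1$.

*Let $D$ have degree $J$, where $1\le J\le n$, and put $m:=n-J$. Let $N$ be a polynomial of degree less than $n$ that is not divisible by $D$. Let $\lambda_1,\ldots,\lambda_n$ be complex numbers, not necessarily distinct, none of which is a zero of $D$, and let*
$$
\varphi(0)\ge\varphi(1)\ge\cdots\ge\varphi(m)>0.
$$
*Then there are an $n$ by $n$ matrix $A$ with eigenvalues $\lambda_1,\ldots,\lambda_n$ and a vector $b$ such that $\|r_k\|_2=\varphi(k)$ for $k=0,\ldots,m$.*

For a polynomial $p$ of degree less than $n$, let $[p]\in\mathbb C^n$ be its coefficient vector, with the constant term first. Let $C$ be the companion matrix of $\chi(z):=\prod_{j=1}^n(z-\lambda_j)$, with ones on the subdiagonal. Since $Ce_j=e_{j+1}$ for $j<n$, we have $p(C)e_1=[p]$. Define $g\in\mathbb C^n$ by
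$$
g_j:=\sqrt{\varphi(j-1)^2-\varphi(j)^2}\quad(1\le j\le m),\qquad g_{m+1}:=\varphi(m),\qquad g_j:=0\quad(j>m+1). \tag{4}
$$

Consider the two lists
$$
[D],\ [zD],\ \ldots,\ [z^{m-1}D],\ [N]\qquad\text{and}\qquad e_1,\ e_2,\ \ldots,\ e_m,\ g. \tag{5}
$$
The polynomials in the first list have degree less than $n$. They are linearly independent, because the multiples of $D$ have distinct degrees and $N$ is not a multiple of $D$. The second list is linearly independent because $g_{m+1}\ne0$. Extending both lists to bases, we obtain a nonsingular matrix $T$ that maps the first list to the second, in order. Set
$$
A:=TCT^{-1},\qquad b:=Te_1. \tag{6}
$$

The matrix $A$ has the required eigenvalues, and $p(A)b=T[p]$ whenever $\deg p<n$. Hence $N(A)b=g$ and $D(A)A^{j-1}b=e_j$ for $1\le j\le m$. For $0\le k\le m$, equation (1) now reads
$$
\|r_k\|_2^2=\min_{y_1,\ldots,y_k}\Big\|g-\sum_{j=1}^ky_je_j\Big\|_2^2=\sum_{j>k}g_j^2=\varphi(k)^2. \tag{7}
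$$
This proves the statement. $\square$

The proof also displays the approximations and residuals themselves:
$$
x_k=\sum_{j=1}^kg_jA^{j-1}b,\qquad r_k=\sum_{j>k}g_je_j,\qquad 0\le k\le m.
$$
Since $[\,b,Ab,\ldots,A^{n-1}b\,]=T$ is nonsingular, the Arnoldi process produces a full set of $n$ vectors. The eigenvalues do not appear in (5), so the same $T$, the same $b$, and the same $x_0,\ldots,x_m$ serve for every admissible spectrum.

## 4 Examples

### 4.1 An Explicit Transformation

When $N=1$, a suitable $T$ is given by long division. For $\deg p<n$, write
$$
p(z)=(\alpha_0+\cdots+\alpha_{m-1}z^{m-1})D(z)+\rho_0+\cdots+\rho_{J-1}z^{J-1},
$$
and set
$$
T[p]:=(\alpha_0,\ldots,\alpha_{m-1},0,\rho_1,\ldots,\rho_{J-1})^T+\rho_0\,g. \tag{8}
$$
This maps the first list in (5) to the second. If $T[p]=0$, then entry $m+1$ gives $\rho_0=0$, and the other entries give $p=0$. Thus $T$ is nonsingular. If $D$ and $\chi$ have real coefficients, the resulting $A$ and $b$ are real.

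For instance, take $n=4$, $D(z)=z^2$, the eigenvalues $\pm1,\pm i$, and the curve $3,\sqrt5,1$. Then $g=(2,2,1,0)^T$ and $T=[\,g,e_4,e_1,e_2\,]$, so that
$$
A=\begin{bmatrix}0&2&-4&1\\1&2&-6&0\\0&1&-2&0\\0&0&1&0\end{bmatrix},\qquad b=\begin{bmatrix}2\\2\\1\\0\end{bmatrix}.
$$
Multiplication by $A$ sends $b\mapsto e_4\mapsto e_1\mapsto e_2\mapsto b$, which confirms the eigenvalues. The residuals are $(2,2,1,0)^T$, $(0,2,1,0)^T$, and $(0,0,1,0)^T$.

### 4.2 Eigenvalues That Force Termination

Let $N$ and $D$ be as in Section 3 and have no common zero, as is the case when $N=1$. Take $\lambda_1,\ldots,\lambda_n$ to be the zeros, with multiplicity, of the degree $n$ polynomial $z^mD(z)-N(z)$. None of them is a zero of $D$.

By the Cayley–Hamilton theorem, every $n$ by $n$ matrix with these eigenvalues satisfies $N(A)=D(A)A^m$. Therefore $R(A)b=A^mb$ and $r_{m+1}=0$ for every $b$. No theorem valid for all admissible spectra can prescribe a positive residual norm beyond step $n-J$.

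## 5 Describing all convergence curves for given eigenvalues

For a particular spectrum, more steps may be available. In this section $N$ and $D$ are arbitrary polynomials, subject only to $D(\lambda_j)\ne0$ for all $j$, and $\chi$ and $C$ are as above.

For a nonconstant monic divisor $\mu$ of $\chi$, let $d(\mu)$ be the least $k\ge0$ such that $\mu$ divides $N-pD$ for some polynomial $p$ of degree less than $k$. For $k=0$ this means $p=0$. Since $D$ is invertible modulo $\mu$, such a $k$ exists and $d(\mu)\le\deg\mu$.

*A nonnegative nonincreasing sequence $\varphi(0),\varphi(1),\ldots$ is the sequence of residual norms (1) for some $A$ with characteristic polynomial $\chi$ and some $b\ne0$ if and only if it first vanishes at the index $d(\mu)$, for some nonconstant monic divisor $\mu$ of $\chi$.*

Suppose first that $A$ and $b$ are given, and let $\mu$ be the minimal polynomial of $b$ with respect to $A$. It is nonconstant and divides $\chi$. By (1), $r_k=0$ exactly when $(N-pD)(A)b=0$ for some $p$ of degree less than $k$. This happens exactly when $k\ge d(\mu)$.

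Conversely, suppose that $\varphi$ first vanishes at $d:=d(\mu)$. The minimal polynomial of $e_1$ with respect to $C$ is $\chi$, so that of $v:=(\chi/\mu)(C)e_1$ is $\mu$. For every nonsingular $T$, the previous paragraph shows that the pair $A=TCT^{-1}$, $b=Tv$ has $r_k=0$ for all $k\ge d$. This settles the case $d=0$.

If $d\ge1$, put $m:=d-1<n$, define $g$ by (4), and replace the first list in (5) by
$$
D(C)v,\ CD(C)v,\ \ldots,\ C^{m-1}D(C)v,\ N(C)v.
$$
A linear relation among these vectors says that $\mu$ divides $cN+pD$, where $c$ is a scalar and $\deg p<m$. The minimality of $d$ forces $c=0$. Then $\mu$ divides $p$, and $p=0$ because $m<\deg\mu$. The list is therefore independent, and we can choose a nonsingular $T$ mapping it to $e_1,\ldots,e_m,g$. Computation (7) gives $\|r_k\|_2=\varphi(k)$ for $k\le m$. $\square$

For GMRES one has $d(\mu)=\deg\mu$, so termination can occur at any of the steps $1,\ldots,n$. This case is known; see [3].

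## 6 Further Remarks

The proof in Section 3 uses two facts from elementary linear algebra. A companion matrix has the characteristic polynomial from which it is built, and any linearly independent list in $\mathbb C^n$ can be mapped to any other of the same length by a nonsingular matrix. The spectrum enters only through $C$, and the curve only through $T$. Stagnation, repeated eigenvalues, and repeated poles need no separate treatment.

For GMRES, the pairs (6) necessarily belong to the family parametrized in [1], so in that case only the argument is shortened. That parametrization is based on expanding $b$ in the vectors $Ab,\ldots,A^nb$, where the last coefficient is always nonzero. For a general denominator, the last coefficient in the corresponding expansion of $N(A)b$ in $D(A)b,\ldots,D(A)A^{n-1}b$ can vanish, as it does in Section 4.2 when $J>1$. Placing $[N]$ directly in the list (5) avoids this expansion altogether.

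## References

[1] M. Arioli, V. Pták, and Z. Strakoš, *Krylov sequences of maximal length and convergence of GMRES*, BIT, 38 (1998), pp. 636–643.

[2] T. Chen, A. Greenbaum, and N. Wellen, *Optimal polynomial approximation to rational matrix functions using the Arnoldi algorithm*, arXiv:2306.17308, 2023.

[3] J. Duintjer Tebbens and G. Meurant, *Prescribing the behavior of early terminating GMRES and Arnoldi iterations*, Numer. Algorithms, 65 (2014), pp. 69–90.

[4] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[5] P. Matalon and N. Spillane, *Any nonincreasing convergence curves are simultaneously possible for GMRES and weighted GMRES, as well as for left and right preconditioned GMRES*, arXiv:2506.17193, 2025.

[6] B. Parlett and G. Strang, *Matrices with prescribed Ritz values*, Linear Algebra Appl., 428 (2008), pp. 1725–1739.

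[7] Y. Saad, *Analysis of some Krylov subspace approximations to the matrix exponential operator*, SIAM J. Numer. Anal., 29 (1992), pp. 209–228.
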